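\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Unified Gradient Tracking: A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the linear convergence theorems of Li and Su for unified gradient tracking (UGT), with their rates and their full parameter ranges. The weight matrices may be asymmetric and the local functions nonconvex. Four short estimates show that one explicit error measure shrinks by a factor $r$ at every iteration, provided that $r$ satisfies a scalar inequality. Both variants of UGT are treated at once, and no theory of nonnegative matrices is used.
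\end{abstract}

\section{Introduction}
Suppose that $n$ agents, communicating over a digraph, wish to solve
\begin{equation}\tag{P1}\label{P1}
\min_{x\in\mathbb{R}^m}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the smooth function $f_i$ is private to agent $i$. Methods that solve \eqref{P1} exactly with a constant step-size include EXTRA \cite{extra}, DIGing \cite{nos,quli} and ATC tracking \cite{next}. Li and Su \cite{lisu} placed these and other methods in one family, UGT. Their main result is that, for strongly convex $F$, UGT converges at the rate $O(\rho(G)^k)$ for a specified $3\times3$ matrix $G$, and that $\rho(G)<1$ on an explicit range of parameters.

Their proof follows Qu and Li \cite{quli}. It derives a system $e^{k+1}\le Ge^k$ for the consensus, tracking and optimality errors, and then turns to nonnegative matrices twice. First, the powers of $G$ must be bounded by a multiple of $\rho(G)^k$. This is asserted in \cite{lisu} and can be justified by the Perron--Frobenius theorem. Second, $\rho(G)<1$ is obtained from a determinant criterion for irreducible matrices \cite{pu}. For a related algorithm, Xin and Khan \cite{xinkhan} use a positive test vector in the second step. Other approaches include the small gain theorem \cite{nos}, a one-step quadratic Lyapunov function \cite{alg}, and a frequency-domain analysis giving exact worst-case rates on undirected graphs \cite{tian}. These three treat classical gradient tracking with convex or strongly convex $f_i$, so they do not cover the result of \cite{lisu}.

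We avoid both appeals to matrix theory by fixing the rate $r$ first. We then scale the errors so that two of the three required bounds hold automatically, and the third becomes a scalar condition on $r$. The ingredients are known. The three errors and the identity for the averages come from \cite{quli}. Testing errors against a prescribed rate is the idea of \cite{nos}. Weighted maximum norms are classical \cite{bt}, and our weights play the role of the test vector in \cite{xinkhan}. Splitting a step into its average and disagreement parts is used, for example, in \cite{xkk}.

This note contributes the following.
\begin{enumerate}
\item We prove Theorems 1 and 2 of \cite{lisu} by one argument that invokes no result from the works above. The proof of the second theorem is omitted in \cite{lisu}.
\item The argument needs no matrix recursion, no estimate of matrix powers, no irreducibility and no bound on the full tracking variable. The matrix $G$ enters only at the end, through its characteristic polynomial.
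\item We obtain contraction at every iteration with explicit constants. For the ATC variant, we also obtain a better rate and a larger step-size range.
\end{enumerate}

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\one\in\mathbb{R}^n$ for the all-ones vector. A vector $\mx\in\mathbb{R}^{nm}$ has blocks $x_1,\dots,x_n$ with average $\bar x$, and $f(\mx)=\sum_i f_i(x_i)$. The map $\mP\mx=\one\otimes\bar x$ is an orthogonal projection. Hence $\|\mx\|_\perp=\|\mx-\mP\mx\|$ is a seminorm, and $\|\mx\|_\perp\le\|\mx\|$.

\section{Unified Gradient Tracking}
Centralized gradient descent with step-size $\alpha>0$ iterates the map
\[
T(x)=x-\alpha\nabla F(x).
\]
No single agent can evaluate $T$, so in UGT agent $i$ keeps an estimate $g_i^k$ of $\alpha\nabla F$ together with its iterate $x_i^k$. Let $W_1,W_2$ be weight matrices, $\mW_j=W_j\otimes I_m$, and $\beta\ge0$. Starting from any $\mx^0$ and from $\mg^0=\alpha\nabla f(\mx^0)$, UGT performs
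\begin{align}
\mx^{k+1}&=\mW_1\mx^k-\mA\mg^k,\label{x}\\
\mg^{k+1}&=\mW_2\mg^k+\beta(\mI-\mW_2)\mB\mx^k\nonumber\\
&\quad+\alpha\big(\nabla f(\mx^{k+1})-\nabla f(\mx^k)\big).\label{g}
\end{align}
The combine-then-adapt variant, CTA-UGT, has $(\mA,\mB)=(\mI,\mW_1)$. The adapt-then-combine variant, ATC-UGT, has $(\mA,\mB)=(\mW_1,\mI)$. For $\beta=0$ and $W_1=W_2$, they reduce to DIGing and ATC tracking.

\section{Convergence Analysis}
We work in the setting of \cite{lisu}.

\begin{assumption}\label{A1}
For $j=1,2$, the matrix $W_j$ is doubly stochastic and $\sigma_j=\|W_j-\frac1n\one\one^\top\|\in(0,1)$.
\end{assumption}

\begin{assumption}\label{A2}
Each $\nabla f_i$ is $l_i$-Lipschitz, and $F$ is strongly convex with modulus $\mu>0$.
\end{assumption}

Let $x^*$ be the minimizer of $F$ and $\mx^*=\one\otimes x^*$. Put
\begin{gather*}
l=\max_i l_i,\qquad \bar l=\frac1n\sum_{i=1}^n l_i,\qquad t=\alpha l,\\
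\eta=\max\{|1-\alpha\mu|,|1-\alpha\bar l|\},\qquad \gamma=\beta\sigma_1(1+\sigma_2).
\end{gather*}
Note that $\mu\le\bar l\le l$.

\begin{remark}\label{misprint}
In \cite{lisu}, $l$ and $\eta$ are printed with $\min$ in place of $\max$. These are misprints: the proof there uses the maxima, and Section~\ref{examples} shows that the statement is false with either minimum.
\end{remark}

Set $\theta=1$ for CTA-UGT and $\theta=\sigma_1$ for ATC-UGT. The matrices $G_1$ and $G_2$ of \cite{lisu} are the two cases of
\[
G=\begin{bmatrix}
\sigma_1&\theta&0\\
\gamma/\theta+t(1+\sigma_1+t)&\sigma_2+t&t^2\\
t&0&\eta
\end{bmatrix},
\]
and Theorems 1 and 2 of \cite{lisu} are the two cases of the following statement.

\begin{theorem}[Li and Su]\label{main}
Under Assumptions \ref{A1} and \ref{A2}, let $\alpha>0$ and $\beta\ge0$. If $\rho(G)<1$, then $\|\mx^k-\mx^*\|=O(\rho(G)^k)$. Moreover, $\rho(G)<1$ whenever
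\begin{equation}\label{range}
\begin{gathered}
\beta<\frac{(1-\sigma_1)(1-\sigma_2)}{\sigma_1(1+\sigma_2)},\\
\alpha<\min\left\{\frac{1-\sigma_2}{l},\frac{-b+\sqrt{b^2-4ac}}{2a}\right\},
\end{gathered}
\end{equation}
where $a=\theta(l^3+\mu l^2)$, $b=(1+\theta^2)\mu l$ and $c=\mu[\gamma-(1-\sigma_1)(1-\sigma_2)]$.
\end{theorem}

We deduce it from a statement that does not involve $G$.

\begin{theorem}\label{contract}
Under Assumptions \ref{A1} and \ref{A2}, let $\alpha>0$ and $\beta\ge0$, and let $r>\max\{\sigma_1,\eta\}$ satisfy
\begin{equation}\label{scalar}
(r-\sigma_1)(r-\sigma_2)\ge\gamma+\theta t\Big(r+1+t+\frac{t^2}{r-\eta}\Big).
\end{equation}
Define $p=(r-\sigma_1)/\theta$, $q=t/(r-\eta)$ and
\[
V_k=\max\left\{\|\mx^k\|_\perp,\ \frac{\|\mg^k\|_\perp}{p},\ \frac{\|\mP\mx^k-\mx^*\|}{q}\right\}.
\]
Then $V_{k+1}\le rV_k$ and $\|\mx^k-\mx^*\|\le(1+q)V_0\,r^k$ for all $k\ge0$.
\end{theorem}

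The appendix contains both proofs in full.

\begin{remark}
If $\alpha\le2/(\mu+\bar l)$, then $\eta=1-\alpha\mu$, and strict inequality in \eqref{scalar} at $r=1$ reads
\[
a\alpha^2+2\theta\mu l\alpha+c<0.
\]
When this holds, \eqref{scalar} holds for some admissible $r<1$ by continuity, so UGT converges linearly. For ATC-UGT this range is larger than \eqref{range}, because $2\sigma_1<1+\sigma_1^2$.
\end{remark}

\section{Examples}\label{examples}
Two quadratic problems justify Remark~\ref{misprint}. In both, $\beta=0$ and the weights are any matrices satisfying Assumption~\ref{A1}. We use the characteristic polynomial $\chi$ of $G$, given in \eqref{chi} in the appendix. The proofs of the theorems do not depend on this section.

For $l$, take $n=2$, $f_1(x)=\varepsilon x^2/2$ and $f_2(x)=(2-\varepsilon)x^2/2$, so that $\mu=\bar l=1$. With $l=\min_i l_i=\varepsilon$, the step-size $\alpha=3$ would satisfy \eqref{range} for small $\varepsilon>0$. But then $\eta=2$ and $\chi(2)=-\theta t^3<0$, so $\rho(G)>2$.

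For $\eta$, let $f_i(u,v)=u^2/2+v^2$ for all $i$, so that $\mu=1$ and $l=\bar l=2$. If all agents start at $(1,0)$, UGT coincides with gradient descent, and $\|\mx^k-\mx^*\|=\sqrt n(1-\alpha)^k$ for $\alpha<1/2$. The minimum would give $\eta=1-2\alpha$. For $|z|\ge1-3\alpha/2$ and $\alpha\to0$, the right side of the eigenvalue equation \eqref{eig} is then $O(\alpha)$, while the left side stays away from zero. Thus $\rho(G)<1-3\alpha/2$ for small $\alpha$, and the error is not $O(\rho(G)^k)$.

\section{Conclusion}
Linear convergence of both variants of UGT follows from a one-step contraction under the scalar condition \eqref{scalar}. The rate of Li and Su is recovered by the intermediate value theorem, and their parameter range by the triangle inequality.

\appendix
We need one standard fact about centralized gradient descent. The Hessian argument for it is classical; see \cite{lm} for a discussion.

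\begin{lemma}\label{gd}
Under Assumption~\ref{A2}, $T$ is $\eta$-Lipschitz.
\end{lemma}

\textit{Proof.} If $F$ is $C^2$, the Jacobian $I-\alpha\nabla^2F$ of $T$ is symmetric with eigenvalues in $[1-\alpha\bar l,1-\alpha\mu]$, so its norm is at most $\eta$. In general, convolve $F$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. This average of translates of $F$ is $C^2$, keeps the constants $\mu$ and $\bar l$, and has gradient within $\bar l\varepsilon$ of $\nabla F$. Let $\varepsilon\to0$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{contract}.} Double stochasticity gives $\mP\mW_j=\mW_j\mP=\mP$, hence $(\mI-\mP)\mW_j=(\mW_j-\mP)(\mI-\mP)$. So $\mW_j$ multiplies $\|\cdot\|_\perp$ by at most $\sigma_j$. The corresponding factors for $\mA$ and $\mB$ are therefore $\theta$ and $\sigma_1/\theta$.

By \eqref{g}, $\mP(\mg^k-\alpha\nabla f(\mx^k))$ does not depend on $k$, and it vanishes at $k=0$. Hence \eqref{x} gives
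\begin{equation}\label{mean}
\mP\mx^{k+1}=\mP\mx^k-\alpha\mP\nabla f(\mx^k).
\end{equation}
Note also that $\alpha\nabla f$ is $t$-Lipschitz, that $\mP\nabla f(\mx^*)=0$, and that $\|\mx^k-\mx^*\|\le(1+q)V_k$.

First, \eqref{x} and the choice of $p$ give
\begin{equation}\label{e1}
\|\mx^{k+1}\|_\perp\le(\sigma_1+\theta p)V_k=rV_k.
\end{equation}
Second, replacing $\nabla f(\mx^k)$ by $\nabla f(\mP\mx^k)$ changes the right side of \eqref{mean} by at most $tV_k$ and turns it into $\one\otimes T(\bar x^k)$. Since $T(x^*)=x^*$, Lemma~\ref{gd} and the choice of $q$ give
\begin{equation}\label{e2}
\|\mP\mx^{k+1}-\mx^*\|\le(\eta q+t)V_k=rqV_k.
\end{equation}
Third, $\mP(\mx^{k+1}-\mx^k)=\alpha\mP(\nabla f(\mx^*)-\nabla f(\mx^k))$ by \eqref{mean}, so
\begin{align*}
\|\mx^{k+1}-\mx^k\|&\le\|\mx^{k+1}\|_\perp+\|\mx^k\|_\perp+t\|\mx^k-\mx^*\|\\
&\le(r+1+t+tq)V_k.
\end{align*}
Fourth, using this bound in \eqref{g} yields
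\begin{align}
\|\mg^{k+1}\|_\perp&\le\big[\sigma_2p+\gamma/\theta+t(r+1+t+tq)\big]V_k\nonumber\\
&\le rpV_k,\label{e3}
\end{align}
where the last step is \eqref{scalar} divided by $\theta$. Together, \eqref{e1}--\eqref{e3} say that $V_{k+1}\le rV_k$. Hence $\|\mx^k-\mx^*\|\le(1+q)V_k\le(1+q)V_0r^k$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{main}.} Put $K=\gamma+\theta t(1+\sigma_1+t)>0$. Expanding $\det(zI-G)$ along the first row gives
\begin{equation}\label{chi}
\begin{split}
\chi(z)&=(z-\eta)(z-\sigma_1)(z-\sigma_2-t)\\
&\quad-K(z-\eta)-\theta t^3.
\end{split}
\end{equation}
As $\chi(\eta)\ne0$, every eigenvalue $z$ of $G$ satisfies
\begin{equation}\label{eig}
(z-\sigma_1)(z-\sigma_2-t)=K+\frac{\theta t^3}{z-\eta}.
\end{equation}

At $z=\max\{\sigma_1,\eta\}$ the first term of \eqref{chi} vanishes, so $\chi(z)<0$. Since $\chi$ is monic, $G$ has a real eigenvalue $r$ with $\max\{\sigma_1,\eta\}<r\le\rho(G)$. Adding the inequality $t(r-\sigma_1)\ge\theta t(r-\sigma_1)$ to \eqref{eig} at $z=r$ gives \eqref{scalar}. Theorem~\ref{contract} now yields
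\[
\|\mx^k-\mx^*\|\le(1+q)V_0\,\rho(G)^k.
\]

Next assume \eqref{range}. Then $\sigma_2+t<1$ and $\eta=1-\alpha\mu$. If $G$ had an eigenvalue with $|z|\ge1$, taking absolute values in \eqref{eig} would give
\[
(1-\sigma_1)(1-\sigma_2-t)\le K+\frac{\theta t^3}{\alpha\mu}.
\]
For both values of $\theta$ we have $1-\sigma_1+\theta(1+\sigma_1)=1+\theta^2$, so after multiplication by $\mu$ this reads $a\alpha^2+b\alpha+c\ge0$. But \eqref{range} says that $c<0$ and that $\alpha>0$ lies below the positive root of this quadratic, a contradiction. Therefore $\rho(G)<1$. \hfill$\square$

\begin{remark}
For ATC-UGT we have $\theta<1$, so the eigenvalue $r$ satisfies \eqref{scalar} strictly. Theorem~\ref{contract} then applies to a slightly smaller $r$ and gives a rate strictly better than $\rho(G)$.
\end{remark}

\end{document}
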